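# LASTEDGE: Minimizing Residual Influence in Linear Threshold Networks with Small Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be protected from harmful cascades by deleting some of its edges. Under the linear threshold model, greedy deletion of $k$ edges approximates the best *decrease* in spread, but this gives no constant-factor bound on the spread that *remains*. We approximate the remaining spread itself, with a number of deletions that does not depend on the size $n$ of the network. Let OPT be the least susceptibility attainable with $k$ deletions. On acyclic networks, in time $f(k,\varepsilon)\,n^{O(1)}$, we reach $(1+\varepsilon)\mathrm{OPT}$ with $2k$ deletions, and $(\log n)^{O_k(1)}\mathrm{OPT}$ with only $k$. On arbitrary networks, in polynomial time, we reach $(1+\varepsilon)\mathrm{OPT}$ with $O(k^3\log(k/\varepsilon))$ deletions. All three algorithms are randomized.

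## 1 Introduction

Rumors, malware and other unwanted phenomena travel along the edges of networks. Khalil, Dilkina and Song [11] asked which $k$ edges should be removed to make a network least *susceptible* to them, where susceptibility is the total expected influence of the individual nodes. They proved that this objective is supermodular under the linear threshold model. The greedy algorithm therefore obtains a $1-1/e$ fraction of the largest possible decrease.

However, the quantity they set out to minimize is the susceptibility left afterwards. If the best $k$ edges remove 99.9% of the spread, the greedy guarantee still allows 37% of it to survive. The two standard remedies both pay for the size of the network: exhaustive search takes time $n^{O(k)}$, and running greedy longer takes $O(k\log(n/\varepsilon))$ edges. Supermodularity alone cannot remove this dependence. Under Gap-ETH, no algorithm running in time $f(k)n^{O(1)}$ finds a set cover of size bounded by a function of $k$, given that one of size $k$ exists [5].

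We show that the linear threshold model has enough further structure to remove it. Below, OPT is the least susceptibility attainable with $k$ deletions, $f$ and $q$ are computable functions, and the algorithms are randomized.

| Networks | Edges deleted | Susceptibility | Time | Theorem |
|---|---|---|---|---|
| acyclic | $k$ | $(\log n)^{q(k)}\,\mathrm{OPT}$ | $f(k)\,n^{O(1)}$ | 6 |
| acyclic | $2k$ | $(1+\varepsilon)\,\mathrm{OPT}$ | $f(k)\,\varepsilon^{-O(k^2)}n^{O(1)}$ | 11 |
| all | $O(k^3\log(k/\varepsilon))$ | $(1+\varepsilon)\,\mathrm{OPT}$ | $(n/\varepsilon)^{O(1)}$ | 12 |

By contrast, with $k$ deletions even the ratio $n^{1/14}$ is NP-hard on acyclic networks (see the Appendix). We make no assumption on degrees, edge weights or the depth of cascades. The results are theoretical, and improve on the standard remedies when $k$ is small compared with $n$.

Our main tool ranks the edges of an acyclic network by the spread they will carry *after an unknown set of edges has been deleted* (Theorem 4). Given such rankings, every bad solution identifies one edge that can safely be ruled out (Proposition 5).

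**Related Work:** Edge blocking under the linear threshold model was introduced by Kimura et al. [14]. Scalable versions of the greedy method [12, 19] bound the decrease in spread, and Chen [7] discusses the difference between decrease and residual for independent cascades. Bicriteria bounds on the residual are known for deterministic spread [9] and for independent cascades [2]. Influence maximization under the linear threshold model remains APX-hard on acyclic networks [17].

Parameterized approximation schemes exist for maximum coverage with bounded VC-dimension [3, 4]. They bound the covered weight, and the path systems arising here have unbounded VC-dimension. If all relevant paths are short, one can branch on their edges, as for length-bounded cuts [8]. Our difficulty lies in long paths.

The ranking theorem is inspired by random sampling of important separators [18], multi-budgeted cuts [15] and flow augmentation [13], which concern exact disconnection. We also borrow color coding [1], region growing and recursive separators [16], and the entropy argument behind correlation rounding [20].

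## 2 Cascade Model

An influence graph $G=(V,E,w)$ has $n\ge2$ nodes and nonnegative rational weights with $\sum_u w_{uv}\le1$ for each $v$. Every node draws an independent uniform threshold in $[0,1]$, and becomes active once the weight from its active in-neighbors reaches it. Let $\sigma(a,G)$ be the expected number of nodes activated from $a$, and let $\sigma(G)=\sum_a\sigma(a,G)$. Write $G_S$ for $G$ with the edges of $S$ removed, and put

$$\mathrm{OPT}=\min_{|S|\le k}\sigma(G_S).$$

We always have $n\le\sigma(G_S)\le n^2$.

The model is equivalent to reachability in a random graph where each node $v$ independently keeps at most one in-edge, namely $(u,v)$ with probability $w_{uv}$ [10]. At most one simple path leads from one node to another in this graph, which gives the following known formula.

**Proposition 1** [6, 10] *$\sigma(G_S)$ is the sum of $w(P)=\prod_{e\in P}w_e$ over all simple paths $P$ that avoid $S$, including paths with no edge.*

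Define the *reverse walk* on the states $\{s,t\}\cup V\cup E$ as follows.

- From $s$ it moves to a uniformly random node.
- From a node $v$ it moves to $t$ with probability $1/n$, and to the edge $(u,v)$ with probability $(1-1/n)w_{uv}$. Otherwise it dies.
- From an edge $(u,v)$ it moves to $u$. It stops at $t$.

An $s$–$t$ walk with no repeated state corresponds to a simple path $P$. If $P$ has $\ell$ edges, this walk has probability $w(P)(1-1/n)^\ell/n^2$.

Put $N=6n^2$ and $L=\log_2N$. There are at most $N/2$ states, and the expected length of the walk from any state is at most $N$. Throughout, $0<\varepsilon\le1/2$. Our algorithms succeed with probability at least $2/3$. This can be amplified by repetition, because $\sigma$ can be estimated by sampling.

## 3 Deleting $k$ edges

In this section $G$ is acyclic. We number the states so that the walk always moves upward. Let $K(u,v)$ be the probability that the walk from $u$ visits $v$, so that $K(u,w)\ge K(u,v)K(v,w)$. Let $h_S(u)$ be the probability that the walk from $u$ reaches $t$ and contains no state of $S$. By Proposition 1,

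$$\sigma(G_S)/e\le n^2h_S(s)\le\sigma(G_S). \tag{1}$$

We assume that $N$ exceeds a suitable computable function of $k$, since otherwise exhaustive search suffices. "Polylog" means at most $L^{O_k(1)}$, and $a\gtrsim b$ means that $b/a$ is polylog.

A *$\gamma$-track* is a set of states in which $K(u,v)\ge\gamma$ whenever $u\le v$. A *ball* is a set $B(a,\gamma)=\{v:K(a,v)\ge\gamma\}$. The next three statements hold for every acyclic walk on at most $N$ states.

**Proposition 2** *Let $\gamma\ge1/N$.*

*(a) Each ball $B(a,2\gamma)$ is a union of $O(L/\gamma)$ $\gamma$-tracks. They can be found in polynomial time with failure probability $N^{-10}$.*

*(b) For any starting distribution, let $\mathcal A$ be an event of probability at least $N^{-3}$. The states visited with probability at least $24\gamma$ given $\mathcal A$ are covered by $O(L/\gamma)$ balls $B(\cdot,2\gamma)$.*

**Proof** (a) Sample a walk from $a$. Keep a visited state $v$ of the ball if $K(u,v)\ge\gamma$ for every earlier state $u$ of the walk. The kept states form a $\gamma$-track. By stopping at the first $u$ with $K(u,v)<\gamma$, we see that $v$ is visited but not kept with probability at most $\gamma$. So $v$ is kept with probability at least $\gamma$, and $O(L/\gamma)$ samples suffice.

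(b) Scan these states upward, making a state a center if it lies in the ball of no earlier center. Suppose there are $m$ centers, and put $r=\lceil12\gamma m\rceil$. Given $\mathcal A$, at least $r$ centers are visited with probability at least $12\gamma$. Unconditionally, this has probability at most $\binom mr(2\gamma)^{r-1}\le2^{-r}/(2\gamma)$. Hence $r=O(L)$. ■

Put $\Lambda=N^{1/k^2}$ and $\gamma_0=L^{-3k^2-2}$.

**Proposition 3** *In polynomial time one can sample a number $\gamma\le\gamma_0$ with $\gamma\gtrsim1$ and a family $\mathcal C$ of $\gamma$-tracks, with the following property. For any $k$ given states, with probability at least $1/(2k^3)$, the family covers these states and every $\gamma^2$-track meets at most $\Lambda\cdot$polylog of its members.*

**Proof** Let $\gamma_i=\gamma_0^{4^i}$ and $d_i(v)=|\{a:K(a,v)\ge2\gamma_i\}|$. Call $v$ *regular* for $i$ if $d_{i+1}(v)\le\Lambda d_i(v)$. Since $1\le d_i(v)\le N$, a state is irregular for fewer than $k^2$ indices. So all the given states are regular for some $i<k^3$. Guess this $i$ and set $\gamma=\gamma_i$.

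For each power of two $\mu\le N$, let $V_\mu$ consist of the regular states with $\mu\le d_i(v)<2\mu$. Make each state a *$\mu$-anchor* independently with probability $\min(1,10L/\mu)$. For every $\mu$-anchor $a$, cover $B(a,2\gamma)$ by Proposition 2(a), and put the intersections of these tracks with $V_\mu$ into $\mathcal C$.

By Chernoff bounds, with probability at least $1/2$ the following holds for all $\mu$ and all $v\in V_\mu$: the state $v$ is covered, and only $O(\Lambda L)$ $\mu$-anchors $a$ satisfy $K(a,v)\ge2\gamma^4$.

Now let $T$ be a $\gamma^2$-track, and let $v$ be its last state in $V_\mu$. If a track of the $\mu$-anchor $a$ meets $T$, then $K(a,v)\ge2\gamma^3$. There are $O(\Lambda L)$ such anchors, each with $O(L/\gamma)$ tracks. Summing over $\mu$ completes the proof. ■

We can now prove the ranking theorem. Its algorithm knows neither $S$ nor $e$.

**Theorem 4** *In time $N^{O(1)}$ one can sample a list of states with the following property. Let $|S|<k$, and let $e\ne t$ satisfy $h_S(e)\ge1/N$. With probability at least $N^{-3/k}$, the list contains $e$, and every state $u$ before $e$ has $h_S(u)\gtrsim h_S(e)$.*

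**Proof** *Construction.* Sample $\gamma$ and $\mathcal C$ by Proposition 3, and remove $t$ from all tracks. *Mark* each track independently with probability $\Lambda^{-2}$. A state is marked if it lies on a marked track.

For sets of states $J,T,D$, define

$$\Phi(J,T,D)=\sum_{v\in J}\Pr\nolimits_v[\text{the first state after }v\text{ in }J\cup T\cup D\text{ exists and lies in }T].$$

Starting from $D=\emptyset$, greedily add $\rho=\lceil5kL\rceil$ marked states outside $J\cup T$ (or all of them, if there are fewer), each time minimizing $\Phi$. For $\lambda\ge N^{-4}$, say that $T$ *certifies* $J$ if the final value is at least $\lambda/2$.

As a function of such sets $D$, $\Phi$ is the weight of the paths in a fixed family that avoid $D$, and it is at most $N$. The usual greedy bound therefore puts the final value at most $Ne^{-\rho/k}\le\lambda/4$ above the best value for $k$ states. So certification implies

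$$\Phi(J,T,S')\ge\lambda/4\quad\text{for every set }S'\text{ of at most }k\text{ marked states outside }J\cup T. \tag{2}$$

We build lists $\mathcal L_0=(t),\mathcal L_1,\dots,\mathcal L_{k^2}$ and output the last one. With probability $1/2$, set $\mathcal L_i=(t)$. Otherwise proceed as follows.

1. Choose uniformly a scale $a\in\{-1,0,\dots,\lceil L\rceil\}$ and a power of two $\lambda\in[N^{-4},N]$.
2. If $a\ge0$, cut every marked track into consecutive runs of $2^a$ states, the last possibly shorter. Pair the first run with the second, the third with the fourth, and so on. Each pair $(I,J)$ is a *block*. If $a=-1$, the blocks of a track are the pairs $(\{v\},\{v\})$.
3. Keep each block independently with probability $1/2$.
4. Sort the kept blocks by the length of the shortest prefix of $\mathcal L_{i-1}$ that certifies $J$, omitting those with no such prefix. For each block in turn, list $I$ in decreasing order. Keep only the first occurrence of each state.

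*Setting up the analysis.* Suppose that Proposition 3 succeeds for $S\cup\{e\}$, and fix $\mathcal C$. Choose at most $k$ *special* tracks covering $S\cup\{e\}$, and let $O$ be their union. Condition on their being marked, which has probability at least $N^{-2/k}$. By Proposition 3:

(∗) A fixed set covered by polylog many $\gamma^2$-tracks meets a marked non-special track with probability at most polylog$/\Lambda$.

The states of $S$ cut the numbering into at most $k$ open intervals. A *piece* is the intersection of one of these intervals with a special track. There are at most $k^2$ pieces, and their union is $O\setminus S$.

For a family $\mathcal F$ of pieces, let $\phi_{\mathcal F}(z)$ be the probability that the walk, after leaving $z$, reaches $t$ while avoiding $S$ and all pieces of $\mathcal F$. For $u\in\Sigma\in\mathcal F$, put

$$\Gamma_{\mathcal F}(\Sigma,u)=\sum_{z\in\Sigma,\ z\ge u}\phi_{\mathcal F}(z).$$

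No state of $S$ lies between two states of $\Sigma$. Splitting the walk at its last visit to $\Sigma$ therefore gives

$$\gamma\,\Gamma_{\mathcal F}(\Sigma,u)\le h_S(u)\le\Gamma_{\{\Sigma\}}(\Sigma,u). \tag{3}$$

*Claim.* Let $\pi_i=L^{-3i}$. There are numbers $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{k^2}\gtrsim1$ with the following property. Suppose that fewer than $i$ pieces lie outside $\mathcal F$, and that $\Gamma_{\mathcal F}(\Sigma,u)\ge\theta\ge N^{-2+i/k^2}$. Then with probability at least $\pi_i$, the list $\mathcal L_i$ contains $u$, and all states up to and including $u$ have $h_S\ge\alpha_i\theta$.

By (3), the claim applies with $i=k^2$, $u=e$, $\mathcal F=\{\Sigma\}$ and $\theta=h_S(e)$. The total success probability is then at least $N^{-2/k}\pi_{k^2}/(2k^3)\ge N^{-3/k}$, which proves the theorem. The claim is vacuous for $i=0$, and we proceed by induction.

*Step 1: a block and a target set.* Consider the track of $\Sigma$. Its states from $u$ onward are covered by the sets $J$ of the blocks with $u\in I$, and there is at most one such block per scale. So one of them, the *good* block, satisfies

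$$\sum_{z\in J_0}\phi_{\mathcal F}(z)\gtrsim\theta,\qquad J_0=J\cap\Sigma. \tag{4}$$

For a set $Y$, let $m(Y)$ be the sum over $z\in J_0$ of the probability that the first state after $z$ in $O\cup\{t\}$ lies in $Y$. We find $Y$ and $\theta'$ with

$$\min(m(Y),1)\,\theta'\gtrsim\theta. \tag{5}$$

Classify the walks counted in (4) by that first state. If those for which it is $t$ carry half the weight, take $Y=\{t\}$ and $\theta'=1$. Then (5) holds, since $\theta\le1/\gamma$ by (3).

Otherwise, walks of weight $\gtrsim\theta$ have that state in a single piece $\Sigma'\notin\mathcal F$. Let $\mathcal F'=\mathcal F\cup\{\Sigma'\}$ and $Y_y=\{y'\in\Sigma':y'\le y\}$. Split these walks at their last state $y$ in $\Sigma'$. The parts ending at $y$ have total weight at most $m(Y_y)$. Their weight is also at most $1/\gamma$: the walk from $u$ reaches each $z\in J_0$ with probability at least $\gamma$, and only one $z$ can be its last state in $\Sigma$ before $y$. Hence

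$$\sum_{y\in\Sigma'}\min(m(Y_y),1)\,\phi_{\mathcal F'}(y)\gtrsim\theta.$$

By (3), the terms with $m(Y_y)<N^{-3}$ sum to at most $N^{-3}/\gamma$, which is negligible. Group the other terms by $\lfloor\log_2\min(m(Y_y),1)\rfloor$, and let $y^*$ be the first state of the group with the largest sum. Then $Y=Y_{y^*}$ and $\theta'=\Gamma_{\mathcal F'}(\Sigma',y^*)$ satisfy (5). Moreover, $\Gamma_{\mathcal F'}(\Sigma',y)\ge\theta'$ for every $y\in Y$.

Write $m=m(Y)$. In both cases, (5) and $\theta'\le1/\gamma$ give $m\ge N^{-2}$ and $\theta'\ge N^{-2+(i-1)/k^2}$.

*Step 2: the good block is certified.* Let $T$ be the longest prefix of $\mathcal L_{i-1}$ on which $h_S\ge\alpha_{i-1}\theta'$. Each $y\in Y$ lies in $T$ with probability at least $\pi_{i-1}$. This follows by induction, or from the option $\mathcal L_{i-1}=(t)$ when $Y=\{t\}$. Therefore $m(Y\cap T)\ge\pi_{i-1}m/2$ with probability at least $\pi_{i-1}/2$.

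Call a state *heavy* if it is an interior state of walks carrying at least $24\gamma m$ of the weight $m$. Heavy states lie outside $O$. By Proposition 2, applied with a uniform start in $J_0$, they are covered by polylog many $\gamma^2$-tracks. So are the balls $B(x,2\gamma^2)$ for $x\in S$. By (∗), with probability at least $\pi_{i-1}/4$ all of the following hold:

- $m(Y\cap T)\ge\pi_{i-1}m/2$;
- no heavy state is marked;
- no marked non-special track meets a ball $B(x,2\gamma^2)$ with $x\in S$.

Call a block *exceptional* if its track is special and some $x\in S$ satisfies $\min I\le x\le\max J$. Each scale has at most $k^2$ exceptional blocks. With probability $\Omega(2^{-k^2}L^{-2})$, round $i$ chooses the scale of the good block, chooses $\lambda\in(\pi_{i-1}m/4,\pi_{i-1}m/2]$, keeps the good block and drops all other exceptional blocks. All these events together have probability at least $\pi_i$. Assume that they occur.

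The walks counted in $m(Y\cap T)$ contribute at least $\lambda$ to $\Phi(J,T,\emptyset)$. The greedy deletions remove at most $24\gamma m\rho\le\lambda/2$ of this, because $\gamma\le\gamma_0$. Hence $T$ certifies the good block, and $u$ is listed.

*Step 3: the states up to $u$.* A state $u'\ge u$ in the set $I$ of the good block lies in $\Sigma$ and is at most $\min J_0$. By (3) and (4), $h_S(u')\gtrsim\theta$.

Every other state $u'$ before $u$ comes from a non-exceptional block $(I',J')$, certified by a prefix $T'$ of $T$. For each $v\in J'$, any $x\in S$ with $u'\le x\le v$ has $K(x,v)<2\gamma^2$. So the walk from $u'$ reaches $v$ avoiding $S$ with probability at least $\gamma-2k\gamma^2\ge\gamma/2$. In particular $S$ misses $J'$. It also misses $T'$, where $h_S>0$. Thus (2) applies to $S$.

Let $p$ be the probability that the walk from $u'$ hits $T'$ before $S$. If $p<\gamma/4$, then each $v\in J'$ is reached avoiding $S\cup T'$ with probability at least $\gamma/4$. Splitting at the last state of $J'$ before $T'$ then gives $p\ge(\gamma/4)\Phi(J',T',S)$. In either case $p\ge(\gamma/4)\min(1,\lambda/4)$. By (5),

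$$h_S(u')\ge p\,\alpha_{i-1}\theta'\gtrsim\theta.$$

The implied factors depend only on $i$, $k$ and $L$, and they define $\alpha_i$. This proves the claim. ■

### Approximation algorithm

Let $h_S^+(u)$ be defined like $h_S(u)$, except that the starting state may lie in $S$. The algorithm receives one list of candidates for each edge of the solution, and tries the last edge of every list.

> **Input:** disjoint lists of edges $U_1,\dots,U_{k'}$ with $k'\le k$, and numbers $b_1,\dots,b_{k'},\tau>0$ and $\kappa\ge1$. Put $\Delta=(k+1)(2k+1)\kappa$, $b_0=1$ and $U_0^-=\{t\}$.
>
> **Repeat:**
> 1. Let $x_j$ be the last edge of $U_j$. Put $X=\{x_1,\dots,x_{k'}\}$ and $U_j^-=U_j\setminus\{x_j\}$.
> 2. For $j\ge0$, let $m_j$ be the probability that the walk from $s$ hits $U_j^-$ before $X$. If $m_0\le\Delta^{k+1}\tau$, **return** $X$.
> 3. Choose $A\in\{\tau,\Delta\tau,\dots,\Delta^k\tau\}$ so that no $m_jb_j$ lies in $(A,\Delta A]$. Put $\mathcal J=\{j:m_jb_j>\Delta A\}$.
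> 4. For $l\in\mathcal J$, let $f_l$ be the probability that the walk first hits $X\cup\bigcup_{j\in\mathcal J}U_j^-$ in $U_l^-$.
> 5. Choose $l$ maximizing $f_lb_l$. If $l=0$ or $|U_l|=1$, **fail**. Otherwise remove $x_l$ from $U_l$.
>
> **Algorithm 1:** LASTEDGE

Step 3 is possible because there are $k+1$ intervals, and $m_0$ lies above all of them. Since the walk is acyclic, all the probabilities can be computed exactly in polynomial time.

**Proposition 5** *Let $S^*=\{e_1,\dots,e_{k'}\}$ satisfy $h_{S^*}(s)\le\tau$. Suppose that, for each $j$, we have $e_j\in U_j$ and $h^+_{S^*}(e_j)\le2b_j$, and every edge before $e_j$ in $U_j$ has $h_{S^*}\ge b_j/\kappa$. Then LASTEDGE returns a set $X$ with $h_X(s)\le\Delta^{k+1}\tau$.*

**Proof** It suffices to show that, as long as every $e_j$ remains in $U_j$, Step 5 has $l\ne0$ and $x_l\ne e_l$. Take $j\in\mathcal J$ with the smallest $b_j$. The numbers $f_{l'}$ for $l'\in\mathcal J$ sum to at least $m_j$, so the chosen $l$ satisfies

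$$f_lb_l>\Delta A/(k+1)=(2k+1)\kappa A.$$

Suppose that $l=0$ or $x_l=e_l$. Then $h_{S^*}\ge b_l/\kappa$ throughout $U_l^-$. Let $p(u)$ be the probability that the walk, after leaving $u$, hits $U_l^-$ before $S^*$. We have $p(u)b_l\le\kappa h^+_{S^*}(u)$.

Before it reaches $U_l^-$, a walk counted in $f_l$ can meet $S^*$ only at edges $e_j\in U_j^-$ with $j\notin\mathcal J$. Splitting it at the last such edge, if there is one, gives

$$f_lb_l\le b_l\Big(p(s)+\sum_{j\notin\mathcal J}m_j\,p(e_j)\Big)\le\kappa(\tau+2kA)\le(2k+1)\kappa A.$$

This is a contradiction. ■

**Theorem 6** *There are computable functions $f,q$ and a randomized algorithm that, on acyclic influence graphs, runs in time $f(k)n^{O(1)}$ and finds $S$ with $|S|\le k$ and $\sigma(G_S)\le(\log_2n)^{q(k)}\,\mathrm{OPT}$.*

**Proof** Start from a set $S$ of at most $k$ edges minimizing $h_S(s)$. While some $e\in S$ has $h_S^+(e)<1/N$, remove it from $S$. Each removal raises $h_S(s)$ by at most $1/N$, and $h_S(s)\ge1/n$ always. So the resulting set $S^*=\{e_1,\dots,e_{k'}\}$ is optimal within a factor $k+1$.

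Guess $k'$, and powers of two with $\tau/2<h_{S^*}(s)\le\tau$ and $b_j\le h^+_{S^*}(e_j)<2b_j$. There are polylog many choices.

Give each edge $e$ a copy $e^+$ with the same outgoing moves and no incoming move. Then $h_{S^*}(e^+)=h^+_{S^*}(e)$. Run Theorem 4 with parameter $k+1$, independently for each $j$, and keep only the copies in each list. Color the edges at random with $k$ colors, and let $U_j$ consist of the edges of color $j$ whose copies are in the $j$th list, in that order.

With probability $\gtrsim N^{-3}$, the guesses are right, each $e_j$ has color $j$, and the $j$th list succeeds for $e_j^+$. The edges before $e_j$ in $U_j$ are then outside $S^*$, so $h_{S^*}=h^+_{S^*}$ on them. Proposition 5 applies with a polylog $\kappa$. Repeat $N^4$ times and return the best set found. By (1), the ratio is polylog. ■

## 4 Deleting a few more edges

We now allow cycles. We first give a scheme whose error is a small fraction of the initial susceptibility, and whose running time depends polynomially on that fraction's inverse for fixed $k$. Both remaining results follow from it.

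Give a walk the payoff $g=(1-1/n)^{n-1-\ell}$ if it corresponds to a simple path with $\ell$ edges, and $g=0$ otherwise. Let $\nu$ be the law of the walk from $s$, reweighted by $g$ and normalized. Under $\nu$ no state is repeated. By Proposition 1,

$$\nu(\text{miss }S)=\sigma(G_S)/\sigma(G),\qquad \mathbb E[g]\ge1/N,\qquad\nu(\cdot)\le N\Pr[\cdot].$$

We may assume that $k/\varepsilon\le N$, as otherwise exhaustive search is fast enough for Theorem 10 below. Call a quantity *small* if it is at most $(kL/\varepsilon)^{O(1)}$, with an absolute exponent. The *trace* of a walk on a set is its subsequence of states in that set. Let $H_C(v,c)$ be the probability that the walk from $v$ first hits $C$ at $c$.

**Proposition 7** *Consider a finite Markov chain that almost surely hits $C$ or stops. Let $0<\beta,r\le1$ and $\chi(v)=(\ln(\beta+H_C(v,c)))_{c\in C}$. Suppose that some states outside $C$ are divided into parts, with $\|\chi(u)-\chi(v)\|_\infty\ge r$ for $u,v$ in different parts. Put $a=\lceil6|C|\ln(1+1/\beta)/r^2\rceil$. From any start and for any integer $j\ge1$, the trace on these states changes part at least $aj$ times before hitting $C$ with probability at most $2^{-j}$.*

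**Proof** Up to the hitting time, $\beta+H_C(\cdot,c)$ is a martingale with values in $[\beta,1+\beta]$. Observe it at the first visit to a part, at each change of part, and at the end. If $z$ is the ratio of two successive observations, the expected decrease of the logarithm is $\mathbb E[z-1-\ln z]$. The integrand is nonnegative, and is at least $r^2/3$ when $|\ln z|\ge r$.

Summing over observations and over $c$, the expected number of changes is at most $a/2$. Markov's inequality and the strong Markov property finish the proof. ■

**Proposition 8** *Let $\delta=\varepsilon/(8k)$, and let $E'$ be a set of edges, each visited with $\nu$-probability at least $\delta$. In polynomial time one can sample an ordered subset $v_1,\dots,v_p$ of $E'$ such that:*

*(i) each edge of $E'$ is omitted with probability at most $1/(4k)$;*

*(ii) except with probability $1/N$, for every $i$ the trace on this subset switches between $\{v_1,\dots,v_i\}$ and $\{v_{i+1},\dots,v_p\}$ a small number of times in $\nu$-expectation.*

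**Proof** Let $M=\lceil c_0L^3/\delta^2\rceil$ for a large constant $c_0$, and let $r=1/(8kM^3\lceil L\rceil)$. Split $E'$ recursively to depth $\lceil L\rceil$, and order the surviving edges so that every part is an interval.

A set $U$ with $|U|\le M$ is split into singletons. Otherwise, let $C$ consist of $M$ independent uniform samples from $U$, each forming its own part. Group the other $v\in U$ by the cell containing $H_C(v,\cdot)$ in a randomly shifted grid of side $1/M^2$. Omit $v$ if this point is within $r$ of a grid hyperplane. This has probability at most $2rM^3$ per level, which proves (i).

Next we show that, with high probability, every split at least halves the set. Let $\ell=\lceil10L|U|/M\rceil$. For a fixed walk without repetitions, the probability that some $\ell$ consecutive states of its trace on $U$ all miss $C$ is at most $N^{-9}$. So, except with probability $32N^{-8}$ over $C$, such walks have $\nu$-measure at most $\delta/4$. Fix such a $C$.

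Suppose that one cell holds a set $U'$ with $|U'|>|U|/2$. With $\nu$-probability at least $\delta/2$, the walk visits at least $\delta|U|/4$ states of $U'$. Hence, with $\nu$-probability at least $\delta/4$, it completes $j=\lceil\delta M/(44L)\rceil-1$ successive passages from $U'$ to $C$, ending at distinct states.

Put $a_c=\max_{v\in U'}H_C(v,c)$, so that $\sum_ca_c\le1+1/M$. By Maclaurin's inequality, the unweighted probability of these passages is at most

$$\sum_{c_1,\dots,c_j\text{ distinct}}a_{c_1}\cdots a_{c_j}\le\frac{M!}{(M-j)!}\Big(\frac{1+1/M}{M}\Big)^j\le e^{1-j(j-1)/(2M)}\le N^{-4}.$$

Their $\nu$-probability is then at most $N^{-3}<\delta/4$, a contradiction. So the recursion ends in singletons, except with probability $1/N$.

Finally, consider one split. A walk without repetitions visits $C$ at most $M$ times. Apply Proposition 7 with $\beta=1$ to each of the resulting stretches. The number of changes of part is small, except with probability $N^{-3}$, and hence except with $\nu$-probability $N^{-2}$. Under $\nu$ it never exceeds $N$, so its expectation is small. Each switch in (ii) is a change of part in one of the at most $\lceil L\rceil$ sets that contain both $v_i$ and $v_{i+1}$. ■

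Let $Y_i$ be the trace on $\{v_{i+1},\dots,v_p\}$. For $B,B'\subseteq\{v_1,\dots,v_i\}$, define

$$d_i(B,B')=\mathbb E_\nu\big|\nu(\text{miss }B\mid Y_i)-\nu(\text{miss }B'\mid Y_i)\big|.$$

For every $A\subseteq\{v_{i+1},\dots,v_p\}$, the event of missing $A$ is determined by $Y_i$. Hence

$$|\nu(\text{miss }A\cup B)-\nu(\text{miss }A\cup B')|\le d_i(B,B'). \tag{6}$$

**Proposition 9** *Suppose that the conclusion of Proposition 8(ii) holds. Then the subsets of $R=\{v_1,\dots,v_i\}$ of size at most $k$ fall into $(kL/\varepsilon)^{O(k^2)}$ classes of $d_i$-diameter at most $\xi=\varepsilon/(12k)$.*

**Proof** *A reference chain.* Define a chain $\mathbb Q$ on $R\cup\{*,\dagger\}$. From $\dagger$ it moves to $*$, and from $*$ to a uniform element of $R\cup\{\dagger\}$. From $u\in R$ it moves to $v\in R$ with the unweighted probability that $v$ follows $u$ in the trace on $\{v_1,\dots,v_p\}$. Otherwise it moves to $*$. This chain is irreducible, and returns to $*$ in expected time at most $N+2$. So its stationary distribution satisfies $\pi\ge N^{-3}$.

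Encode the $j$ maximal runs of the trace within $R$ as an excursion $X$ from $\dagger$ to $\dagger$, separating the runs by $*$. Define $\mathbb Q'$, $X'$ and $j'$ likewise for $\{v_{i+1},\dots,v_p\}$. The pair $(X,X')$ determines the trace up to the choice of which side comes first. Therefore

$$\nu(X,X')\le2N^{j+j'+3}\,\mathbb Q(X)\,\mathbb Q'(X').$$

It follows that

$$I:=\mathbb E_\nu\ln\frac{\nu(X\mid X')}{\mathbb Q(X)}\le\mathbb E_\nu\ln\frac{\nu(X,X')}{\mathbb Q(X)\mathbb Q'(X')}$$

is small. Since $X'$ determines $Y_i$, it suffices to bound distances with $X'$ in place of $Y_i$.

*A skeleton.* Let $\eta=c_1\xi/k$ for a small constant $c_1>0$. For $C\supseteq\{*,\dagger\}$, let $X_C$ be the trace of $X$ on $C$, and put

$$\Psi(C)=\mathbb E_\nu\ln\frac{\nu(X_C\mid X')}{\mathbb Q(X_C)}\in[0,I].$$

Starting from $\{*,\dagger\}$, keep adding sets of at most $k$ states that raise $\Psi$ by more than $\eta^2$. This stops at a set $C$ of small size. The algorithm will not need to find $C$.

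Let $\tilde\nu$ draw $(X',X_C)$ from $\nu$, and fill in each step $c\to c'$ of $X_C$ by an independent *bridge*. A bridge is a run of $\mathbb Q$ from $c$, conditioned to hit $C$ next at $c'$. By the chain rule and Pinsker's inequality:

(∗∗) For $|B|\le k$, the laws of $(X',X_{C\cup B})$ under $\nu$ and $\tilde\nu$ are within total variation distance $\eta$.

Let $p_{cc'}$ be the $\mathbb Q$-probability of the step $c\to c'$. Call the step *typical* if $p_{cc'}\ge e^{-\omega}$, where $\omega=(I+1)/\eta+4\ln N$. Under $\mathbb Q$, the event $\mathcal A$ that $X_C$ has an atypical step has probability at most $N^4e^{-\omega}$. The standard inequality $\nu(\mathcal A)\ln(1/\mathbb Q(\mathcal A))\le I+1$ gives $\nu(\mathcal A)\le\eta$. The $\nu$-expected number $m$ of steps of $X_C$ is small.

Call $u\in R\setminus C$ *useful* if $\tilde\nu$ visits it with probability more than $3\eta$. Then some typical bridge visits $u$ with probability at least $\eta/m$. Given that a bridge is at $u$, the probability that it returns to $u$ before $C$ is the same for all bridges. By (∗∗), $\tilde\nu$ visits $u$ twice with probability at most $\eta$, so this return probability is at most $1/3$. Hence every bridge visits a useful state at most twice in expectation.

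*Few types of states.* Put $r=\eta/(k^2m)$ and $\beta=re^{-\omega}N^{-3}/15$, and take $\chi$ and $a$ from Proposition 7 for $\mathbb Q$. Let $T$ be a maximal set of useful states whose vectors $\chi$ are pairwise at least $r$ apart. A typical bridge visits more than $aj$ states of $T$ with probability at most $2^{-j}e^\omega$, so it visits $O(a\omega)$ of them in expectation. Therefore $|T|=O(|C|^2a\omega m/\eta)$, which is small.

The *forward type* of a useful state is a member of $T$ whose vector is within $r$ of its own. Define *backward types* in the same way from the time reversal of $\mathbb Q$, whose hitting probabilities we denote by $\hat H_C$. Reversed typical steps have probability at least $e^{-\omega}N^{-3}$, so the number of backward types is small too.

*Signatures.* Let $B_0$ be the set of useful states of $B$. For $u,v\in B_0$, let $Q_{uv}$ be the $\mathbb Q$-probability that $v$ is the first state of $B_0\cup C$ after $u$. The indicator that a bridge meets $B_0$ equals its number of visits to $B_0$, minus its number of pairs of consecutive visits. So the bridge $c\to c'$ meets $B_0$ with probability

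$$\frac1{\pi_cp_{cc'}}\Big(\sum_{u\in B_0}\hat H_C(u,c)\,\pi_u\,H_C(u,c')-\sum_{u,v\in B_0}\hat H_C(u,c)\,\pi_u\,Q_{uv}\,H_C(v,c')\Big). \tag{7}$$

After division by $\pi_cp_{cc'}$, each term is at most $2$.

List $B_0$ in order. The *signature* of $B$ records $B\cap C$, both types of each listed state, and the integers $\lfloor\ln(\beta+\pi_u)/r\rfloor$ and $\lfloor\ln(\beta+Q_{uv})/r\rfloor$. There are $(kL/\varepsilon)^{O(k^2)}$ signatures.

For a typical step, adding $\beta$ to each factor in a numerator of (7) changes that term by at most $r$. After this change, corresponding terms for two sets of equal signature agree within a factor $e^{6r}$. Their values of (7) therefore differ by $O(k^2r)$.

Given $X_C$, the bridges are independent. So the conditional $\tilde\nu$-probabilities of missing the two sets differ on average by at most $\eta+O(mk^2r)+6k\eta$. The three terms account for atypical steps, typical steps and states that are not useful. By (∗∗), the distance between the two sets is $O(k\eta)\le\xi$. ■

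**Theorem 10** *On every influence graph, a randomized algorithm finds $S$ with $|S|\le k$ and $\sigma(G_S)\le\mathrm{OPT}+\varepsilon\,\sigma(G)$ in time $(k/\varepsilon)^{O(k^2)}n^{O(1)}$.*

**Proof** We can sample from $\nu$ by accepting a walk with probability $g$. To sample from $\nu(\cdot\mid Y_i)$, redraw each stretch delimited by $Y_i$ until it has the prescribed ending, and accept the whole walk with probability $g$. Averaged over the unweighted law of $Y_i$, a stretch needs at most $N$ attempts. Averaging over $Y_i\sim\nu$ instead, and counting rejections, multiplies the cost by at most $1/\mathbb E[g]\le N$. So $\nu$-probabilities and the distances $d_i$ can be estimated to inverse polynomial accuracy in expected polynomial time. We make the total failure probability negligible, and stop any run that greatly exceeds its expected time.

Find a set $E'$ containing all edges of $\nu$-probability at least $2\delta$, and none of probability below $\delta$. Apply Proposition 8. Restricting an optimal solution to $E'$ raises its miss probability by at most $\varepsilon/4$. With probability at least $3/4$, none of the remaining edges is omitted.

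Set $\mathcal B_{0,0}=\{\emptyset\}$. For $i\ge1$ and $1\le j\le k$, scan the sets $B\cup\{v_i\}$ with $B\in\mathcal B_{i',j-1}$ and $i'<i$. Add a set to $\mathcal B_{i,j}$ if its $d_i$-distance to every set already there, estimated within $\xi/2$, exceeds $2\xi$. The added sets lie in different classes of Proposition 9, and every scanned set is within $3\xi$ of an added one.

Go through the edges of the restricted optimum in order. At each one, replace the part of the solution up to that edge by a nearby member of the corresponding family. By (6), the total loss is at most $3k\xi=\varepsilon/4$. It therefore suffices to return the member of all the families with the least estimated miss probability. The time bound follows from $L^{O(k^2)}\le(2k)^{O(k^2)}N$. ■

**Theorem 11** *On acyclic influence graphs, a randomized algorithm finds $S$ with $|S|\le2k$ and $\sigma(G_S)\le(1+\varepsilon)\mathrm{OPT}$ in time $f(k)\,\varepsilon^{-O(k^2)}n^{O(1)}$, for a computable $f$.*

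**Proof** Delete the set given by Theorem 6. Apply Theorem 10 to the remaining graph with accuracy $\varepsilon/(\log_2n)^{q(k)}$. The optimum of that graph is at most OPT, and the additive error is at most $\varepsilon\,\mathrm{OPT}$. Any power $(\log n)^{O_k(1)}$ is at most $n$ times a function of $k$. ■

**Theorem 12** *On every influence graph, a randomized algorithm finds $S$ with $|S|=O(k^3\log(k/\varepsilon))$ and $\sigma(G_S)\le(1+\varepsilon)\mathrm{OPT}$ in time $(n/\varepsilon)^{O(1)}$.*

**Proof** Suppose first that $(k/\varepsilon)^{k^2}\le n$. Then Theorem 10 runs in polynomial time with accuracy $\varepsilon'=\min(\varepsilon/4,n^{-1/k^2})$. Apply it $k^2+1$ times, each time to the remaining graph and with amplified success probability. A round takes susceptibility $x$ to at most $\mathrm{OPT}+\varepsilon'x$. Since $\sigma(G)\le n\,\mathrm{OPT}$, the final value is at most

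$$\Big(\frac1{1-\varepsilon'}+\varepsilon'\Big)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

Otherwise $\ln n<k^2\ln(k/\varepsilon)$. Run the greedy algorithm of [11], choosing in each step an edge whose gain is within $\varepsilon/(2k)$ of the best. By supermodularity, a step takes the excess $y$ over OPT to at most $(1-1/k)y+\varepsilon/(2k)$. Hence $\lceil k\ln(2n/\varepsilon)\rceil=O(k^3\log(k/\varepsilon))$ steps suffice. ■

## 5 Conclusion

Under the linear threshold model, the susceptibility that remains after edge deletion can be approximated within $1+\varepsilon$ using a number of edges independent of the size of the network. On acyclic networks and in fixed-parameter time, twice the budget suffices, and the budget itself gives a ratio that is polylogarithmic for each fixed $k$.

Two questions remain open. We have not obtained the ratio $1+\varepsilon$ with only $k$ deletions in fixed-parameter time, even on acyclic networks. We also have not extended Theorems 6 and 11 to networks with cycles, since the proof of Theorem 4 relies on a topological order.

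## Appendix

A routine reduction shows that, with no extra deletions, polynomial time does not suffice for a subpolynomial ratio unless P = NP.

**Theorem 13** *When $k$ is part of the input, it is NP-hard to find at most $k$ edges whose deletion leaves susceptibility at most $n^{1/14}\,\mathrm{OPT}$, even on acyclic influence graphs.*

**Proof** Vertex cover is NP-hard on graphs with a given partition into independent sets $V_1,V_2,V_3$, as one sees by subdividing every edge twice. Take such a graph with $p\ge k$ vertices. Put $\eta=p^{-3}$, $D=p^6$ and $M=2pD^2$. Let $(\alpha_i,\beta_i)$ equal $(1,0)$, $(\eta,\eta)$ and $(0,1)$ on $V_1$, $V_2$ and $V_3$ respectively. Build the following network.

- Each vertex $i$ gives an edge $(x_i,y_i)$ of weight $1$.
- Each edge $ij$, with $i$ in the lower part, gives an edge $(y_i,x_j)$. Its weight is $\eta/(2p)$ between $V_1$ and $V_3$, and $1/(2p)$ otherwise.
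- There are $2p$ disjoint paths of $D$ nodes, with unit weights. The last node of each has an edge of weight $\alpha_i/(4p)$ to every $x_i$.
- There are $M$ sinks, each with an edge of weight $\beta_i/p$ from every $y_i$.

The network is acyclic and has $n=O(p^{13})$ nodes. Its susceptibility is the sum, over all nodes, of the expected number of ancestors in the random graph of Section 2, counting the node itself.

Delete the edges $(x_i,y_i)$ of a vertex cover. A sink can then descend from a long path only through a single vertex of $V_2$, which has probability at most $\eta^2=1/D$. The susceptibility is $O(M)$.

If there is no vertex cover of size $k$, any $k$ deletions leave intact some route $x_iy_ix_jy_j$. They also leave intact half of the long paths with their outgoing edges, and half of the sinks with their incoming edges. The susceptibility is then at least $MD\eta/(16p^2)=Mp/16$. The gap $\Omega(p)$ exceeds $n^{1/14}$ for large $p$. ■
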